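# A Short Proof of Rate Optimality in the Heteroscedastic Errors-in-Variables Problem

Claude

*Autonomous unpublished manuscript*

When a covariate is observed with errors whose densities are known but vary across the sample, the regression function can be estimated by the kernel method of Delaigle and Meister (2007). Their main theorem states that this estimator has the optimal pointwise rate, under local smoothness and boundedness conditions on the model and regularity conditions on the kernel and the errors. We give a short, self-contained proof under the same assumptions. In the lower bound, a single average over a family of binary regressions replaces hypothesis testing, Le Cam's inequality, and Hellinger affinities. As in the original theorem, this part requires a sufficiently large smoothness constant. The argument also shows that the probability in the lower bound can be taken arbitrarily close to 1.

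KEY WORDS: Binary regression; Deconvolution; Heteroscedastic measurement error; Likelihood ratio; Minimax rate.

## 1. INTRODUCTION

Our subject is the accuracy with which a regression function $m$ can be recovered at a point when the covariate is seen only through noise. The data are independent pairs $(W_1,Y_1),\ldots,(W_n,Y_n)$ satisfying

$$Y_j=m(X_j)+\eta_j,\qquad W_j=X_j+U_j,\qquad E(\eta_j|X_j)=0,\qquad E(\eta_j^2|X_j)=\tau^2(X_j). \tag{1}$$

The $X_j$ have a common unknown density $f_X$. The error $U_j$ is independent of $(X_j,Y_j)$ and has a known density $f_{U_j}$, which is allowed to change with $j$ and $n$.

For identically distributed errors, optimal rates were found by Fan and Truong (1993), following the work of Fan (1991) on density deconvolution. Delaigle and Meister (2007) constructed an estimator for model (1) and proved, in their Theorem 2, that its pointwise rate is optimal. Most of that proof concerns the lower bound. It reduces estimation to a test between two product distributions, passes to Hellinger affinities by Le Cam's inequality, and then to a sum of chi-squared distances. The same route was taken by Delaigle and Meister (2008) for densities and by Thiam (2026) for regression with an additional error-free covariate.

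We prove the theorem without a test and without comparing distances between distributions. We let the responses be random signs whose conditional means are proportional to a parameter $\theta\in[0,1]$. The inequality $1+z\le e^z$ then bounds all the likelihood ratios by one random variable with bounded mean. An estimate can be accurate only for a short interval of values of $\theta$, so integrating over $\theta$ gives the lower bound.

This way of averaging is known in Bayesian estimation, where it is the bound by a small-ball probability and the maximal leakage (Esposito, Vandenbroucque, and Gastpar 2023; for related bounds see Chen, Guntuboyina, and Zhang 2016 and Esposito 2026). We have not seen it used for errors-in-variables regression. The case that we need takes one line and is proved here.

Section 2 recalls the estimator and states the theorem. Section 3 identifies which steps of the earlier proof are kept and which are removed. The complete proof is in the Appendix.

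## 2. THE ESTIMATOR AND ITS OPTIMALITY

Fix $x\in\mathbb R$, and write $g^{\rm ft}(t)=\int e^{ity}g(y)\,dy$. For a real kernel $K$ and a bandwidth $h>0$, put

$$S(t)=\sum_{j=1}^n|f_{U_j}^{\rm ft}(t)|^2,\qquad L_j(w)=\frac1{2\pi}\int_{|t|\le1/h}e^{it(w-x)}K^{\rm ft}(ht)\,\frac{f_{U_j}^{\rm ft}(-t)}{S(t)}\,dt.$$

The estimator of Delaigle and Meister (2007, eq. 5) is

$$\widehat m_n(x)=\sum_{j=1}^nY_jL_j(W_j)\Big/\sum_{j=1}^nL_j(W_j). \tag{2}$$

If the denominator vanishes, we count the estimation error as infinite.

### 2.1 Theoretical Properties

Let $\beta,D>0$. For integer $\beta$, let $[g]_\beta$ be the supremum of $|g^{(\beta)}|$ on $(x-D,x+D)$. For other $\beta$, let it be the Hölder constant of order $\beta-\lfloor\beta\rfloor$ of $g^{(\lfloor\beta\rfloor)}$ on that interval. The following assumptions are those of the original theorem, with the original labels. The constants $C_i$ are positive.

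*Condition B.*

- (B1) $mf_X$ is continuous, it and its Fourier transform are integrable, and $[mf_X]_\beta\le C_1$.
- (B2) The same holds for $f_X$.
- (B3) $\|m^2f_X\|_\infty\le C_2$, $\|f_X\|_\infty\le C_3$, and $\|\tau^2f_X\|_\infty\le C_4$.
- (B4) $K^{\rm ft}$ vanishes outside $[-1,1]$ and $\int K=1$. For some integer $k\ge2\beta$, $\int|y^kK(y)|\,dy<\infty$ and the moments of $K$ of orders $1,\ldots,k$ are 0.
- (B5) $|m(x)|\le C_7$ and $f_X(x)\ge C_8$.

Let $\mathcal F$ be the class of models (1) that satisfy Condition B with given constants. As in the original proof, the distribution of the $\eta_j$ may vary within this class. We assume that $C_8\le C_3$, since otherwise $\mathcal F$ is empty.

The errors are controlled by positive decreasing functions $\underline\varphi_{j,n}$ and $\overline\varphi_{j,n}$, and by constants $\alpha,C,c_1>0$, $c_2\ge1$, and $T\ge0$ that are the same for all $j$ and $n$.

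*Condition C.*

- (C1) $P(|U_j|\le\alpha)\ge C$.
- (C2) $|f_{U_j}^{\rm ft}(t)|\ge\underline\varphi_{j,n}(T)$ for $|t|\le T$.
- (C3) $\underline\varphi_{j,n}(t)\le|f_{U_j}^{\rm ft}(t)|\le\overline\varphi_{j,n}(t)$ for $t>T$.
- (C4) $|(f_{U_j}^{\rm ft})'(t)|\le\overline\varphi_{j,n}(t)$ for $t>T$.
- (C5) $\underline\varphi_{j,n}(t)\ge c_1\overline\varphi_{j,n}(c_2t)$ for $t>0$.

We write "const" for a positive number that may change between occurrences. It may depend on $K$ and on the constants in the assumptions, but not on $n$, $j$, $d$, the member of $\mathcal F$, or the estimator.

**Theorem 1.** Assume Conditions B and C, and let $a_n\uparrow\infty$ satisfy

$$C_{10}\,a_n^{1+2\beta}\le\sum_{j=1}^n\overline\varphi_{j,n}(a_n)^2\le C_{11}\,a_n^{1+2\beta}. \tag{3}$$

The following statements hold for every $d>0$ and every $n$ with $a_n>\max(1,c_2T)$.

(a) With $h=c_2/a_n$,

$$\sup_{\mathcal F}P\big(|\widehat m_n(x)-m(x)|^2>d\,a_n^{-2\beta}\big)\le{\rm const}\cdot\big(d^{-1}+a_n^{-2\beta}\big).$$

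(b) Suppose that $C_1\ge C_1^*$, where $C_1^*$ is a finite number depending only on $\beta$ and $C_8$. Then every estimator $\tilde m(x)$ satisfies

$$\sup_{\mathcal F}P\big(|\tilde m(x)-m(x)|^2>d\,a_n^{-2\beta}\big)\ge1-{\rm const}\cdot d^{1/2}.$$

This contains Theorem 2 of Delaigle and Meister (2007). Letting $n\to\infty$ in (a) gives their upper bound ${\rm const}\cdot d^{-1}$. Their lower bound states that, for large $C_1$ and $D$ and for some $d=C_{12}>0$, the left side of (b) has a positive lower limit. Part (b) gives this for every $D$, with a lower limit as close to 1 as we wish when $d$ is small.

## 3. COMPARISON WITH EARLIER PROOFS

Part (a) is the usual bias and variance calculation, and we claim no new idea for it. We center the responses at $m(x)$, so that one application of Markov's inequality handles the ratio in (2). We also write out the bias bound under local smoothness, which the original proof leaves to the reader.

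The simplification is in part (b). After constructing two hypotheses, the original proof takes five steps:

1. It bounds the error probability by the overlap of two product densities.
2. It bounds the overlap by a product of Hellinger affinities, using Le Cam's inequality.
3. It bounds each affinity away from 0, in order to linearize its logarithm.
4. It compares Hellinger distances with chi-squared distances.
5. It bounds the resulting double integrals by Fourier analysis.

We keep only step 5, as the one-dimensional bound (A.3). Steps 1–4 give way to the elementary inequalities (A.4) and (A.5). Those steps could also be shortened by quoting a general testing theorem (Tsybakov 2009, chap. 2), as is common in deconvolution (e.g., Lounici and Nickl 2011). Our argument needs no such theorem. It also gives more than a test between two hypotheses, which cannot force an error probability above $1/2$.

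The ingredients of step 5 are taken from Delaigle and Meister (2007): a Cauchy design, a perturbation with no low frequencies, the use of (C1), and a weighted Parseval identity. Binary responses are implicit in their construction, whose likelihood ratio depends on a response only through its sign. We work with the signs directly, and we use a smooth frequency cutoff so that no Fourier transform needs to be computed explicitly.

## APPENDIX: PROOFS

After a translation we may take $x=0$. We write $a=a_n$ and $\varepsilon=d^{1/2}a^{-\beta}$. Since $f_{U_j}^{\rm ft}(-t)$ is the complex conjugate of $f_{U_j}^{\rm ft}(t)$, the bounds (C3) and (C4) also apply at $-t$. The first lemma serves part (a), and the second serves part (b).

**Lemma A.1.** Under the assumptions of Theorem 1, let $h=c_2/a$. Take either $V_j=1$ and $g=f_X$, or $V_j=Y_j-m(0)$ and $g=\{m-m(0)\}f_X$. Then

$$E\Big\{\sum_{j=1}^nV_jL_j(W_j)-g(0)\Big\}^2\le{\rm const}\cdot a^{-2\beta}.$$

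*Proof.* In both cases $g(y)=E(V_j|X_j=y)f_X(y)$, and $g$ is integrable. By Condition B and $|mf_X|^2\le C_2C_3$, each of $\|g\|_\infty$, $[g]_\beta$, and $E(V_j^2|X_j=y)f_X(y)$ is at most const.

Because $1/h>T$, conditions (C2), (C3), and (C5) give

$$|f_{U_j}^{\rm ft}(t)|\ge\underline\varphi_{j,n}(1/h)\ge c_1\overline\varphi_{j,n}(a),\qquad|t|\le1/h.$$

By (3), $S(t)\ge{\rm const}\cdot a^{1+2\beta}$ on this interval. Thus each $L_j$ is well defined and bounded, and it is real by conjugate symmetry. Conditioning on $U_j$ and using Parseval's identity, we bound the variance of the sum by

$$\sum_jE\{V_jL_j(W_j)\}^2\le{\rm const}\sum_j\int L_j^2={\rm const}\int_{|t|\le1/h}\frac{|K^{\rm ft}(ht)|^2}{S(t)}\,dt\le{\rm const}\cdot a^{-2\beta}.$$

For the mean, the definition of $S$ and Fourier inversion give, for almost all $y$,

$$\sum_jE\,L_j(y+U_j)=\frac1{2\pi}\int e^{ity}K^{\rm ft}(ht)\,dt=h^{-1}K(-y/h).$$

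Hence $E\sum_jV_jL_j(W_j)=\int K(u)g(-hu)\,du$.

Let $p$ be the Taylor polynomial of $g$ at 0 of degree $\lceil\beta\rceil-1$. Then

$$|g(y)-p(y)|\le{\rm const}\cdot|y|^\beta\qquad\text{for all }y\in\mathbb R. \tag{A.1}$$

For $|y|<D$ this is Taylor's formula. It follows that $|p|\le{\rm const}$ on $(-D,D)$, so the coefficients of $p$ are bounded by const, by equivalence of norms in finite dimension. For $|y|\ge D$, both $|g(y)|$ and $|p(y)|$ are therefore at most ${\rm const}\cdot|y|^\beta$, which proves (A.1).

By (B4), $\int K(u)p(-hu)\,du=g(0)$. The absolute bias is thus at most ${\rm const}\cdot h^\beta\int|u|^\beta|K(u)|\,du\le{\rm const}\cdot a^{-\beta}$. ∎

For a real function $g$, let $N(g)=\int(1+w^2)g(w)^2\,dw$.

**Lemma A.2.** Assume (C3) and (C4), and let $a>T$. If $\Delta$ is a real Schwartz function and $\Delta^{\rm ft}$ is supported in $a\le|t|\le2a$, then

$$N(\Delta*f_{U_j})\le3\,\overline\varphi_{j,n}(a)^2N(\Delta).$$

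*Proof.* The transform of $\Delta*f_{U_j}$ is $G=\Delta^{\rm ft}f_{U_j}^{\rm ft}$. By (C3), (C4), and the product rule, $G$ is differentiable everywhere, with

$$|G|\le\overline\varphi_{j,n}(a)\,|\Delta^{\rm ft}|,\qquad|G'|\le\overline\varphi_{j,n}(a)\big\{|\Delta^{\rm ft}|+|(\Delta^{\rm ft})'|\big\}.$$

In particular, $G$ is Lipschitz with compact support, so Parseval's identity gives $2\pi N(\Delta*f_{U_j})=\int(|G|^2+|G'|^2)$. The same identity for $\Delta$, together with $u^2+(u+v)^2\le3(u^2+v^2)$, proves the lemma. ∎

### Proof of Theorem 1

*Part (a).* Put $F=\sum_jL_j(W_j)$ and $R=\sum_j\{Y_j-m(0)\}L_j(W_j)$, so that the estimation error is $R/F$. If $F=0$ or $|R/F|>\varepsilon$, then $|F|\le|R|/\varepsilon$, and hence

$$C_8\le f_X(0)\le|R|/\varepsilon+|F-f_X(0)|.$$

By Lemma A.1, the right side has second moment at most ${\rm const}\cdot(d^{-1}+a^{-2\beta})$. Markov's inequality gives (a).

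*Part (b).* Let $s(y)=C_8/\{1+(\pi C_8y)^2\}$, the Cauchy density with maximum $s(0)=C_8$. Let $C_1^*$ be the seminorm $[s]_\beta$ computed on the whole line. Choose $\sigma\in(0,C_7]$ with $\sigma^2C_8\le\min(C_2,C_4)$.

Let $\psi^{\rm ft}$ be a nonzero, even, nonnegative $C^\infty$ function supported in $1\le|t|\le2$. Then $\psi$ is a real Schwartz function with $\psi(0)>0$. After multiplying $\psi$ by a small constant, we have $|\psi|\le s$ and $[\sigma\psi]_\beta\le C_1$, with the seminorm again taken on the whole line. Put $\Delta(y)=a^{-\beta}\psi(ay)$. Since $a\ge1$ and $s$ decreases in $|y|$,

$$|\Delta|\le s,\qquad[\sigma\Delta]_\beta\le C_1,\qquad N(\Delta)\le a^{-1-2\beta}N(\psi). \tag{A.2}$$

For $\theta\in[0,1]$, define the model $P_\theta$ by

$$X_j\sim s,\qquad Y_j=\sigma\xi_j,\qquad P_\theta(\xi_j=\pm1\,|\,X_j)=\tfrac12\{1\pm\theta\Delta(X_j)/s(X_j)\}.$$

Its regression function is $m_\theta=\theta\sigma\Delta/s$. We have $m_\theta f_X=\theta\sigma\Delta$, $|m_\theta|\le\sigma$, and $\tau^2\le\sigma^2$, so the model belongs to $\mathcal F$.

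Put $q_j=s*f_{U_j}$ and $r_j=(\Delta*f_{U_j})/q_j$. Then $|r_j|\le1$ by (A.2), and $(W_j,\xi_j)$ has density $\frac12q_j(w)\{1+\theta\xi r_j(w)\}$ on $\mathbb R\times\{-1,1\}$. Condition (C1) gives $q_j(w)\ge C\,s(|w|+\alpha)\ge{\rm const}/(1+w^2)$. Therefore, by Lemma A.2, (A.2), and (3),

$$I:=\sum_jE_0\,r_j(W_j)^2=\sum_j\int\frac{(\Delta*f_{U_j})^2}{q_j}\le{\rm const}\cdot N(\Delta)\sum_j\overline\varphi_{j,n}(a)^2\le{\rm const}. \tag{A.3}$$

Let $\Lambda_\theta=\prod_j\{1+\theta\xi_jr_j(W_j)\}$ be the likelihood ratio of the sample with respect to $P_0$, and let $Z=\sum_j\xi_jr_j(W_j)$. Under $P_0$, the $\xi_j$ are independent fair signs, independent of the $W_j$. For $|z|\le1$ we have $0\le1+z\le e^z$ and $\cosh z\le1+z^2$. Hence

$$\Lambda_\theta\le e^{\theta Z}\le1+e^Z,\qquad E_0\,e^Z=\prod_jE_0\cosh r_j(W_j)\le e^I. \tag{A.4}$$

Finally, let $A_\theta=\{|\tilde m(0)-m_\theta(0)|\le\varepsilon\}$. We have $m_\theta(0)=\theta m_1(0)$, where $m_1(0)=\sigma\psi(0)a^{-\beta}/C_8$. For any given sample, the values of $\theta$ for which $A_\theta$ occurs therefore lie in an interval of length $2\varepsilon/m_1(0)={\rm const}\cdot d^{1/2}$. By Fubini's theorem and (A.4),

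$$\inf_{\theta\in[0,1]}P_\theta(A_\theta)\le\int_0^1P_\theta(A_\theta)\,d\theta=E_0\int_0^1\Lambda_\theta1_{A_\theta}\,d\theta\le{\rm const}\cdot d^{1/2}\,(1+e^I). \tag{A.5}$$

In view of (A.3), taking complements proves (b). ∎

The lower bound does not depend on allowing discrete responses. Replace $Y_j$ by $\sigma\xi_j\zeta_j$, where the $\zeta_j$ are standard exponential variables independent of each other and of everything else, and choose $\sigma$ so that also $2\sigma^2C_8\le C_4$. Then $(X_j,Y_j)$ has a joint density and $\tau^2\le2\sigma^2$. The formulas for $m_\theta$ and $\Lambda_\theta$ are unchanged, and so is the proof.

## REFERENCES

Chen, X., Guntuboyina, A., and Zhang, Y. (2016), "On Bayes Risk Lower Bounds," *Journal of Machine Learning Research*, 17; arXiv:1410.0503.

Delaigle, A., and Meister, A. (2007), "Nonparametric Regression Estimation in the Heteroscedastic Errors-in-Variables Problem," *Journal of the American Statistical Association*, 102, 1416–1426.

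Delaigle, A., and Meister, A. (2008), "Density Estimation With Heteroscedastic Error," *Bernoulli*, 14, 562–579.

Esposito, A. R. (2026), "Minimax Quantile Bounds via Information Measures," arXiv:2608.20857.

Esposito, A. R., Vandenbroucque, A., and Gastpar, M. (2023), "Lower Bounds on the Bayesian Risk via Information Measures," arXiv:2303.12497.

Fan, J. (1991), "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *The Annals of Statistics*, 19, 1257–1272.

Fan, J., and Truong, Y. K. (1993), "Nonparametric Regression With Errors in Variables," *The Annals of Statistics*, 21, 1900–1925.

Lounici, K., and Nickl, R. (2011), "Global Uniform Risk Bounds for Wavelet Deconvolution Estimators," *The Annals of Statistics*, 39, 201–231.

Thiam, B. (2026), "Partial Heteroscedastic Deconvolution Estimation in Nonparametric Regression," arXiv:2601.20341.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
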